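# How Many Probes Does It Take? Minimax Simple Regret in Logistic Bandits with Auxiliary Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax simple regret of a $d$-dimensional logistic bandit after $T$ rounds is of order $d/\sqrt{\kappa_*T}$, where $1/\kappa_*$ is the reward variance of the best action. Liu et al. (2026) proved this up to logarithms. They also observed that a few *probes*, actions that are informative but not worth deploying, can make the problem much easier. We determine how far $N$ probes, fixed before the interaction, can improve the rate when the parameter has norm at most $S$. Up to $d/2$ probes change only the constant. At $N=d$, the factor $1/\sqrt{\kappa_*}$ can be replaced by $S/\kappa_*$. The best rate that any probes allow is $d/(\kappa_*\sqrt T)$, and reaching it takes $\Theta(d+S\sqrt d)$ of them. Our upper and lower bounds cover every $N$. They agree up to universal constants when $N\le d/2$ or $N\ge 2d$, even if the probes are tailored to the action set, and up to a factor $O(\log d)$ in between. We also show that probes improve the worst-case rate only for learners that accept linear cumulative regret.

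## 1 Introduction

This paper concerns pure exploration in logistic bandits. A learner spends $T$ rounds trying actions in $\mathbb R^d$, sees binary outcomes whose log-odds are linear in the action, and then names one action to deploy. Its simple regret is the mean reward lost by that choice.

Liu, Bakhtiari, Ayoub, Hao and Szepesvári (2026) identified the minimax rate as $d/\sqrt{\kappa_*T}$. In their hard instance every action lies on a flat part of the sigmoid, which has two effects. An error in the logit costs only $1/\kappa_*$ in reward, but each observation carries only $1/\kappa_*$ units of information. An action with logit near zero escapes the second effect. Their experiments show a large gain from adding such probes, and they leave open when and by how much probes help.

The probes in those experiments are coordinate vectors orthogonal to the direction that causes the saturation. In general that direction is unknown, and the parameter can saturate the probes as well. Yet the menu of test variants or stress conditions must often be built before any data arrive. We therefore ask what the best menu of $N$ probes is worth.

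Table 1 gives the answer under strong saturation. There are two thresholds. The exponent of $\kappa_*$ changes at exactly $N=d$. A further factor of about $S$ is then recovered gradually, and the gains stop at $N\asymp d+S\sqrt d$.

| Number of probes | Minimax simple regret | Tight up to |
|---|---|---|
| $N<d$ | $\dfrac{d-N}{\sqrt{\kappa_*T}}$ | constants |
| $d\le N\le 2d$ | $\dfrac{d}{\kappa_*\sqrt T}\Big(1+\dfrac{S}{\sqrt{N-d+1}}\Big)$ | $O(\log d)$ |
| $N\ge 2d$ | $\dfrac{d}{\kappa_*\sqrt T}\Big(1+\dfrac{S\sqrt d}{N}\Big)$ | constants |

*Table 1: Rates for large $T$ when $\sqrt{\kappa_*}\ge dS$. The theorems do not need this last condition.*

Logistic bandits go back to Filippi et al. (2010), and the role of curvature in cumulative regret was clarified by Faury et al. (2020) and Abeille et al. (2021). Separating measurements from recommendations is the transductive model of Fiez et al. (2019). Besides Liu et al., the closest work is that of Jun et al. (2021), who give instance-dependent guarantees for its logistic version. In their Example 2, one extra measurement removes an exponential factor from the leading term of a two-action problem, though not from their burn-in. Maiti et al. (2026) study minimax pure exploration in the linear model. These papers take the available measurements as given, whereas we optimize over them. Braess and Dette (2007) show that robust designs for nonlinear models need more support points as the parameter range widens. Their designs also fix the sampling frequencies, which our learner chooses adaptively.

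Two of our constructions adapt ideas from coding theory. One is a real code with a restricted-isometry parity-check matrix (Candès and Tao, 2005). The other is modelled on strong blocking sets, which meet every hyperplane of a finite projective space in a spanning set. Héger and Nagy (2022) build these from random lines. We give a quantitative Euclidean version, in which $S/\sqrt d$ plays the role of the field size.

**The paper makes three contributions.** **First,** we prove a lower bound for every probe set and every adaptive learner, and show that knowing the action set does not help the designer when $N\le d/2$ or $N\ge2d$. **Second,** we construct matching probe sets. With $N\ge3d$, their guarantee holds after $\mathrm{poly}(d,S)$ rounds, which can be exponentially fewer than $\kappa_*$. **Third,** the same tools give the cost of probing in cumulative regret, and the minimax rates for convex action sets that contain the origin.

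## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B_d(r)$ for the centred ball of radius $r$. The orthogonal projection onto a subspace $E$ is $\Pi_E$, and $x_G$ is the restriction of $x$ to an index set $G$. The letters $c,C$ denote positive universal constants that may change between lines. The symbols $\lesssim,\gtrsim,\asymp$ hide only such constants.

The sigmoid $\mu(z)=1/(1+e^{-z})$ satisfies
$$
\tfrac14e^{-|z|}\le\dot\mu(z)\le e^{-|z|},\qquad |\ddot\mu|\le\dot\mu,\qquad \dot\mu(z')\le e^{|z-z'|}\dot\mu(z),\qquad \int_{\mathbb R}\sqrt{\dot\mu}=\pi. \tag{1}
$$

### 2.2 Problem Setup

We identify actions with their features. The learner is given a compact set of *candidates* $\mathcal A\subseteq\mathbb B_d(1)$ and a finite set of *probes* $\mathcal P\subseteq\mathbb B_d(1)$. In round $t$ it picks $A_t\in\mathcal A\cup\mathcal P$ and observes $X_t\sim\mathrm{Ber}(\mu(A_t^\top\theta))$. After $T$ rounds it returns $\hat a\in\mathcal A$. With $z_*=\max_{a\in\mathcal A}a^\top\theta$, put
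$$
\mathfrak R(\hat a,\theta)=\mu(z_*)-\mu(\hat a^\top\theta),\qquad \kappa_*(\theta)=1/\dot\mu(z_*).
$$
Let $\Theta(\mathcal A)=\{\theta\in\mathbb B_d(S):\kappa_*(\theta)\ge\kappa_0\}$ and
$$
\mathfrak R_T(\mathcal A,\mathcal P)=\inf_{\text{learners}}\ \sup_{\theta\in\Theta(\mathcal A)}\mathbb E_\theta\,\mathfrak R(\hat a,\theta).
$$

Probes cannot be deployed, so adding them does not move the benchmark. Our upper bound holds for every candidate set. Taking the candidates to be $\mathcal A\cup\mathcal P$ therefore covers deployable probes as well.

**Assumption 1.** Throughout, $d\ge3$, $N\ge1$, $\kappa_0\ge10$ and $S\ge4\log\kappa_0$. These quantities are known.

Some condition like the last one is needed, since $\Theta(\mathcal A)$ is empty when $S<\log(\kappa_0/4)$.

### 2.3 The rate function

Define
$$
K=\sqrt{\kappa_0},\qquad W=(d^2S^2K)^{1/3},\qquad Z=\frac{Sd^{3/2}}{\sqrt{N(N-d+1)}},
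$$
with $Z=\infty$ when $N<d$. Our bounds are expressed through
$$
F=\min\big\{dK,\ \ d+(d-N)_+K+W,\ \ d+Z\big\},\qquad \Lambda=\log\Big(e+\frac{d}{|N-d|+1}\Big).
$$
Since $W=(dK)^{1/3}(S\sqrt d)^{2/3}\ge\min\{dK,S\sqrt d\}$, we have
$$
F\asymp dK\quad\text{if }N\le d/2,\qquad\quad F\asymp d\min\Big\{K,\ 1+\frac{S\sqrt d}{N}\Big\}\quad\text{if }N\ge2d. \tag{2}
$$
In both ranges $\Lambda\le2$. If $K\ge dS$, then $dS\le W\le K$, which gives the expressions in Table 1.

## 3 Main Results

We show that the best $N$ probes yield simple regret $F/(\kappa_0\sqrt T)$, up to the factor $\Lambda$. The value $F=dK$ is the rate of Liu et al. Complete proofs are in the appendices.

### 3.1 Lower Bound

**Theorem 1.** For every $\mathcal P$ with $|\mathcal P|\le N$ there is a candidate set $\mathcal A$ such that, for all $T\ge1$,
$$
\mathfrak R_T(\mathcal A,\mathcal P)\ge\frac{c}{\kappa_0}\min\Big\{1,\ \frac{\max\{d,\ (d-N)_+K,\ F/\Lambda\}}{\sqrt T}\Big\}.
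$$

Like Liu et al., we place a small hypercube of parameters around a saturated centre $\theta_0$. The new task is to choose the centre, and the subspace $E$ containing the hypercube, so that no probe is informative about $E$. Call $\sqrt{\dot\mu(p^\top\theta_0)}\,\|p\|$ the *strength* of a probe $p$. There are three mechanisms.

- If $N<d$, we take $E$ orthogonal to all probes.
- For a random centre, a probe has expected strength $O(\sqrt d/S)$ whatever its length, because longer probes saturate more often. We take $E$ orthogonal to the $d/3$ strongest probes. The others have strength $O(N/(S\sqrt d))$.
- If $N$ is close to $d$, either almost all probes are short, or we can saturate enough long ones that the rest fail to span $\mathbb R^d$.

In Theorem 1 the candidates are chosen after the probes. Outside the window $d/2<N<2d$, that order does not matter.

**Theorem 2 (Tailored probes).** Let $d\ge5$. There are candidate sets $\mathcal A_1,\mathcal A_2$, depending only on $(d,S,\kappa_0)$, such that for all $N$, all $\mathcal P$ with $|\mathcal P|\le N$ and all $T\ge1$,
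$$
\mathfrak R_T(\mathcal A_i,\mathcal P)\ge\frac c{\kappa_0}\min\Big\{1,\frac{F_i}{\sqrt T}\Big\},
$$
where $F_1=(d-1-N)_+K$ and $F_2=d\min\{K,\,1+S\sqrt d/N\}$.

The set $\mathcal A_2$ is built from a product of four-dimensional cones. It contains a continuum of shifted hypercubes, and the parameter decides which of them is optimal.

### 3.2 Matching Probe Sets and a Two-Phase Algorithm

**Theorem 3.** There is a set $\mathcal P$ with $|\mathcal P|\le N$, depending only on $(d,N,S,\kappa_0)$, such that for every candidate set $\mathcal A$ and every $T\ge T_0$,
$$
\mathfrak R_T(\mathcal A,\mathcal P)\le\frac{CF}{\kappa_0\sqrt T}.
$$
Here $T_0=C(dS)^6$ if $N\ge3d$, and $T_0=Cd^8e^{6S}$ otherwise.

All cases use the same template.

**Algorithm 1.**

1. Use at most $T/2$ rounds to compute a pilot estimate $\tilde\theta$.
2. Form the shortlist $\tilde{\mathcal A}=\{a\in\mathcal A:a^\top\tilde\theta\ge\max_{b\in\mathcal A}b^\top\tilde\theta-1\}$.
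3. Using $\tilde\theta$, choose actions $x_i$ and counts $n_i\ge1$ with $\sum_in_i\le T/2$. Sample $x_i$ a total of $n_i$ times, with empirical mean $\bar X_i$.
4. With $\tilde z_i=x_i^\top\tilde\theta$, compute the corrected logits $\hat z_i=\tilde z_i+(\bar X_i-\mu(\tilde z_i))/\dot\mu(\tilde z_i)$.
5. Combine these into an estimate $\hat\theta$, and return a maximizer of $a^\top\hat\theta$ over $\tilde{\mathcal A}$.

There are three probe sets.

*Scaled coordinates.* Of the probes $se_i$, at most $s^2S^2$ can saturate. The corresponding coordinates are learned from the candidates. Balancing the two sources of error gives the term $W$.

*Parity checks.* With $j=N-d$ spare probes, the vector of probe logits can be made to satisfy $j$ linear checks. A saturated probe is then an erasure that can be decoded. This allows the probes to be longer by a factor of order $\sqrt{j+1}$.

*Line segments.* With many probes, we place a grid on each of $O(d)$ random segments. Every hyperplane $\theta^\perp$ crosses many of the segments, and the crossing points span it with good conditioning. The grid points next to each crossing are unsaturated. They determine the direction of $\theta$ accurately, which is all that the recommendation needs.

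### 3.3 Two Consequences

Liu et al. argue informally that methods with low cumulative regret cannot exploit probes. The next result proves a worst-case form of this claim. Let $R_T(\theta)=\mathbb E_\theta\sum_{t\le T}(\mu(z_*)-\mu(A_t^\top\theta))$.

**Corollary 1.** Let $R\ge0$. There is a candidate set $\mathcal A$ such that, for every $\mathcal P$, every learner with $\sup_{\Theta(\mathcal A)}R_T\le R$ has worst-case expected simple regret at least
$$
\frac c{\kappa_0}\min\Big\{1,\frac{d}{\sqrt{R+T/\kappa_0}}\Big\}.
$$
Conversely, let $N\ge3d+S\sqrt d$, and let $R$ be an integer with $\max\{T_0,T/\kappa_0\}\le R\le T$. With the probes of Theorem 3, cumulative regret $2R$ and simple regret $Cd/(\kappa_0\sqrt R)$ are attainable together on every candidate set.

Thus a learner whose cumulative regret is $O(T/\kappa_0)$ gains nothing in the worst case. The second result concerns action sets that supply their own probes, so it lies entirely within the model of Liu et al.

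**Corollary 2.** Let $T\ge Cd^8e^{6S}$. The supremum of $\mathfrak R_T(\mathcal A,\emptyset)$ over convex sets containing the origin is of order $d\log\kappa_0/(\kappa_0\sqrt T)$. Over convex sets with $\mathcal A=-\mathcal A$, it is of order $d/(\kappa_0\sqrt T)$.

## 4 Conclusions

Probes can improve the minimax simple regret by a factor $\sqrt{\kappa_*}$ and no more, and the full gain requires a menu of size $\Theta(d+S\sqrt d)$. Three points remain open. For $N$ close to $d$, our bounds can differ by a logarithm; Appendix A.4 shows that at $N=d$, under strong saturation, the lower bound is the correct one. For $N<3d$, the upper bound needs a horizon exponential in $S$. Finally, the parity-check and segment constructions are probabilistic, and explicit versions would be useful.

## A Regret Analysis of Algorithm 1 (Theorem 3)

The standard results called Facts 1–6 are stated in Appendix D. Fix $\theta\in\Theta(\mathcal A)$. Since $\kappa_*=2+2\cosh z_*\ge10$, we have $\|\theta\|\ge|z_*|\ge2$.

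### A.1 The pilot and the corrected logits

**Step 1: Pilot accuracy.** If a logit is known to lie in $[-b,b]$, we estimate it by clipping the empirical mean to $[\mu(-b),\mu(b)]$ and applying $\mu^{-1}$. By (1), this multiplies the error of the mean by at most $4e^b$.

If $N\ge3d$, reserve $d$ probes for the vectors $e_i/S$, whose logits lie in $[-1,1]$. Otherwise use a barycentric spanner of $\mathcal A\cup\mathcal P$ (Fact 1), whose logits lie in $[-S,S]$. Sample each of these vectors $\lfloor T/(2d)\rfloor$ times, and let $\tilde\theta$ reproduce the estimated logits.

Suppose all empirical means are within $\tau$ of their expectations. In the first case, $\|\tilde\theta-\theta\|\le D\tau$ with $D=4eS\sqrt d$. In the second, $|x^\top(\tilde\theta-\theta)|\le D\tau$ on $\mathcal A\cup\mathcal P$ with $D=4de^S$. Put $\eta=T^{-1/4}\le1/2$ and $\tau=\eta/D$. Then
$$
\max_{x\in\mathcal A\cup\mathcal P}|x^\top(\tilde\theta-\theta)|\le\eta,\qquad\text{and}\quad\|\tilde\theta-\theta\|\le\eta\ \text{ if }N\ge3d. \tag{3}
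$$
By Hoeffding's inequality, (3) fails with probability at most $2de^{-y}$, where $y=\sqrt T/(2dD^2)$. For $T\ge T_0$ we have $y\ge CdS$ with a large constant, so $e^y/y\ge4d^2D^2\kappa_0$. The failure probability is therefore at most $1/(\kappa_0\sqrt T)$, which the claimed bound absorbs. From now on we condition on a pilot satisfying (3).

**Step 2: Errors of the corrected logits.** Let $z_i=x_i^\top\theta$ and $\zeta_i=\sqrt{n_i\dot\mu(\tilde z_i)}\,(\hat z_i-z_i)$. The $\zeta_i$ are independent, with variances $\dot\mu(z_i)/\dot\mu(\tilde z_i)\le2$. Taylor's theorem and (1) give $|\mathbb E\hat z_i-z_i|\le\frac12e^\eta\eta^2\le\eta^2$. Hence $\|\mathbb E\zeta\|^2\le T\eta^4=1$, and
$$
\mathbb E\,\zeta\zeta^\top\preceq3I. \tag{4}
$$
We will use repeatedly that $\mathbb E\,\xi\xi^\top\preceq\tau^2I$ implies $\mathbb E\|Y\xi\|^2\le\tau^2\|Y\|_F^2$ for every fixed matrix $Y$.

**Step 3: From estimation to regret.** By (3), the shortlist contains an optimal candidate. The true and pilot logits of its members are all within $2$ of $z_*$. For every $t>0$, the recommendation is greedy for $t\hat\theta$. Therefore
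$$
\mathfrak R(\hat a,\theta)\le\frac{e^2}{\kappa_*}\max_{a,a'\in\tilde{\mathcal A}}(a-a')^\top(\theta-t\hat\theta)\le\frac{2e^2}{\kappa_*}\|t\hat\theta-\theta\|. \tag{5}
$$

### A.2 Learning missing coordinates from the candidates

**Lemma 1.** Let $\mathcal D\subseteq\mathcal A$ be compact, with $\dot\mu(x^\top\tilde\theta)\ge1/\nu$ on $\mathcal D$. Let $G,B$ partition $\{1,\dots,d\}$. Suppose we have an estimate $\hat\theta_G$ whose error $\Delta=\hat\theta_G-\theta_G$ satisfies $\mathbb E\Delta\Delta^\top\preceq\tau^2I$. Then $T/4$ further rounds give an estimate $\hat\theta_B$ with
$$
\mathbb E\max_{x\in\mathcal D}|x^\top(\hat\theta-\theta)|\le C|B|\sqrt{\nu/T}+2\sqrt d\,\tau.
$$

*Proof.* The coordinates in $G$ contribute at most $\mathbb E\|\Delta\|\le\sqrt d\,\tau$. Let $r\le|B|$ be the dimension of the span of $\{x_B:x\in\mathcal D\}$. If $r=0$, we are done. Otherwise we work in this span.

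Fact 2 gives a distribution $\lambda$ on at most $d^2$ points $b\in\mathcal D$ such that $V=\sum_b\lambda_bb_Bb_B^\top$ satisfies $x_B^\top V^{-1}x_B\le r$ on $\mathcal D$. Sample each $b$ a total of $\lceil\lambda_bT/8\rceil$ times, and set
$$
\hat\theta_B=V^{-1}\sum_b\lambda_bb_B\,(\hat z_b-b_G^\top\hat\theta_G).
$$
Let $Y$ have columns $\sqrt{\lambda_b}\,V^{-1/2}b_B$, let $Y'$ have rows $\sqrt{\lambda_b}\,b_G^\top$, and put $\xi_b=\sqrt{\lambda_b}(\hat z_b-b^\top\theta)$. For every $x\in\mathcal D$,
$$
|x_B^\top(\hat\theta_B-\theta_B)|\le\sqrt r\,\|Y(\xi-Y'\Delta)\|.
$$
We have $YY^\top=I_r$ and $\|Y'\|_F\le1$, while (4) gives $\mathbb E\xi\xi^\top\preceq(24\nu/T)I$. Thus $\mathbb E\|Y\xi\|^2\le24r\nu/T$ and $\mathbb E\|YY'\Delta\|^2\le\tau^2$, which proves the claim. ∎

Take $\mathcal D=\tilde{\mathcal A}$, $\nu=e^2\kappa_*$ and $G=\emptyset$. By (5) and $\kappa_*\ge\kappa_0$,
$$
\kappa_0\sqrt T\;\mathbb E\,\mathfrak R\lesssim dK. \tag{6}
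$$

### A.3 Scaled coordinate probes

Let $k=(dS/K)^{2/3}$ and $s=\min\{1,\sqrt k/S\}$. Use the probes $se_i$ for $i\le\min\{N,d\}$. Let $G$ consist of those indices for which $|s\tilde\theta_i|\le2$, and let $B$ be its complement in $\{1,\dots,d\}$. A probed index in $B$ has $|s\theta_i|>1$, and $\|s\theta\|^2\le k$. Hence $|B|\le k+(d-N)_+$.

Sample each probe in $G$ a total of $\lfloor T/(4d)\rfloor$ times, and put $\hat\theta_i=\hat z_i/s$. By (4), Lemma 1 applies with $\tau^2=Cd/(s^2T)$, $\mathcal D=\tilde{\mathcal A}$ and $\nu=e^2\kappa_*$. Since $kK=dS/\sqrt k=W$, inequality (5) gives
$$
\kappa_0\sqrt T\;\mathbb E\,\mathfrak R\lesssim|B|K+d/s\lesssim d+(d-N)_+K+W. \tag{7}
$$

### A.4 Parity-check probes

**Step 1: The probes.** Suppose we use $n$ probes, with $d\le n\le3d$. Put $j=n-d$ and $\ell=\log(en/(j+1))\ge1$. Let $\Phi$ be the $j\times n$ matrix of Fact 3, with no rows if $j=0$. Let $U$ be an $n\times d$ matrix with orthonormal columns in $\ker\Phi$. The probes are the rows of $sU$, where
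$$
s=\min\Big\{1,\frac{\sqrt{c_0(j+1)}}{2S}\Big\}.
$$
They have norm at most one. Their logit vector $z=sU\theta$ satisfies $\Phi z=0$ and $\|z\|^2\le c_0(j+1)/4$.

**Step 2: Few probes are erased.** Let $B=\{i:|\tilde z_i|>\ell+1\}$, and let $G$ be its complement in $\{1,\dots,n\}$. On $B$ we have $|z_i|>\ell$, so $|B|\le c_0(j+1)/(4\ell)$. If $j=0$, then $B$ is empty. If $j\ge1$, then $j+1\le2j$ and $\log(en/j)\le2\ell$, so $|B|\le c_0j/\log(en/j)$.

**Step 3: The other probes are affordable.** At most $j+1$ indices have $|z_i|>1$. Those among them that lie in $G$ satisfy $e^{|\tilde z_i|}\le e^2n/(j+1)$. All remaining indices satisfy $e^{|\tilde z_i|}\le e^2$. By (1),
$$
\sum_{i\in G}1/\dot\mu(\tilde z_i)\le8e^2n\le60n.
$$
We can therefore sample each probe $i\in G$ a total of $\lceil T/(240\,n\,\dot\mu(\tilde z_i))\rceil$ times. By (4), the error $\xi=\hat z_G-z_G$ satisfies $\mathbb E\xi\xi^\top\preceq(Cn/T)I$.

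**Step 4: Decoding.** If $B\neq\emptyset$, Fact 3 shows that the column submatrix $\Phi_B$ is injective and that its pseudoinverse $\Phi_B^+$ has norm at most $2/\sqrt j$. Set $\hat z_B=-\Phi_B^+\Phi_G\hat z_G$. Since $\Phi z=0$, the error on $B$ is $-\Phi_B^+\Phi_G\xi$. Moreover,
$$
\|\Phi_B^+\Phi_G\|_F^2\le|B|\cdot\frac4j\cdot\|\Phi\|^2\le Cn.
$$
Thus $\mathbb E\|\hat z-z\|^2\le Cn^2/T$. Take $\hat\theta=U^\top\hat z/s$. By (5),
$$
\kappa_0\sqrt T\;\mathbb E\,\mathfrak R\lesssim n/s\lesssim d+\frac{dS}{\sqrt{n-d+1}}. \tag{8}
$$

*Remark.* When $n=d$, one may instead take $s=\min\{1,\ell/S\}$ with $\ell=\log(ed)$. Nothing is erased, and expanding the exponential gives $\sum_ie^{|z_i|}\le d+\sqrt d\,\ell+e^\ell\lesssim d$. The same argument then gives $d+dS/\log(ed)$ in (8). This matches Theorem 1 when $N=d$ and $K\ge dS$, so the factor $\Lambda$ cannot be removed from that theorem.

### A.5 Probes on line segments

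**Lemma 2.** There are universal constants $C_1$ and $c_1\in(0,1/8]$ such that, with $\gamma=c_1/\sqrt d$, the following holds. There are $M\le C_1d$ pairs $g_j,h_j\in\mathbb B_d(1/2)$ such that, for all orthonormal $u,x$, at least $d$ indices $j$ satisfy
$$
\gamma\le g_j^\top u\le2\gamma,\qquad|h_j^\top u|\le\gamma,\qquad|g_j^\top x|\le\gamma,\qquad h_j^\top x\ge2\gamma. \tag{9}
$$

*Proof.* Draw $M'=C_1d$ independent pairs of independent standard Gaussian vectors. For fixed $u,x$, the four inner products are independent standard normals. So (9) with $\gamma=1$ has a universal probability $q>0$.

This event is an intersection of seven halfspaces in $\mathbb R^{2d}$. By Fact 4, if $C_1$ is a large integer, then with probability at least $3/4$ every pair $u,x$ has at least $qM'/2$ good indices.

By Markov's inequality, with probability at least $1/2$ the squared norms of all the vectors sum to at most $4dM'$. Then at most $qM'/4$ pairs have $\|g_j\|^2+\|h_j\|^2>16d/q$. Fix an outcome with both properties, discard those pairs, and multiply the rest by $\gamma=\sqrt{q/(64d)}$. Taking $C_1\ge4/q$ leaves at least $d$ good indices. ∎

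**Step 1: The probes.** Suppose $N\ge3d$ and $N-d\ge3M$. Put
$$
Q=\Big\lfloor\frac{N-d}{3M}\Big\rfloor\gtrsim\frac Nd,\qquad\rho=\min\Big\{1,\frac{Q\sqrt d}{S}\Big\}.
$$
Besides the pilot probes, use $\rho(h_j-sg_j)$ for all $j\le M$ and $s\in\{-1,-1+1/Q,\dots,1\}$. These number at most $(2Q+1)M\le N-d$ and have norm at most one.

**Step 2: The crossing points span the hyperplane.** By (3), $1\le\|\tilde\theta\|\le2S$. Let $u=\tilde\theta/\|\tilde\theta\|$, and let $\mathcal J$ be the set of indices satisfying the first two conditions in (9). For $j\in\mathcal J$, put
$$
s_j=\frac{h_j^\top u}{g_j^\top u}\in[-1,1],\qquad q_j=\rho(h_j-s_jg_j)\in u^\perp.
$$
If a unit vector $x\perp u$ satisfies the last two conditions in (9), then $q_j^\top x\ge\rho\gamma$. Lemma 2 therefore gives
$$
\sum_{j\in\mathcal J}(q_j^\top x)^2\ge c_1^2\rho^2\|x\|^2\qquad\text{for all }x\perp u. \tag{10}
$$

**Step 3: Measuring at the crossing points.** Each $q_j$ is a convex combination of two adjacent probes on its segment. Their pilot logits have absolute value at most $(\rho/Q)\cdot2\gamma\cdot2S\le1/2$. Sample each of them $\lfloor T/(4M)\rfloor$ times. By (4), the same convex combination of their corrected logits estimates $q_j^\top\theta$ with mean squared error at most $CM/T$.

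**Step 4: Recovering the direction.** Write $\theta=t\tilde\theta+y$ with $y\perp u$. By (3), $\|y\|\le\eta$ and $|t-1|\le\eta\le1/2$. Since $q_j^\top\theta=q_j^\top y$, inequality (10) shows that least squares on $u^\perp$ gives an estimate $\hat y$ with
$$
\mathbb E\|\hat y-y\|^2\le\frac{CM^2}{\rho^2T}.
$$
Set $\hat\theta=\tilde\theta+\hat y$. Then $t\hat\theta-\theta=t(\hat y-y)+(t-1)y$, and the last term has norm at most $\eta^2=T^{-1/2}$. By (5),
$$
\kappa_0\sqrt T\;\mathbb E\,\mathfrak R\lesssim d/\rho\lesssim d+\frac{Sd^{3/2}}{N}. \tag{11}
$$

### A.6 Proof of the regret bound

Choose the construction corresponding to the smallest entry in the definition of $F$. The first two entries are given by (6) and (7). The third is finite only when $N\ge d$, and then $Sd^{3/2}/N\le Z$. There are three cases.

- If $d\le N<3d$, use (8) with $n=N$.
- If $N\ge3d$ and $N-d<3M$, use (8) with $n=2d$. Here $N\lesssim d$, so $S\sqrt d\lesssim Sd^{3/2}/N$.
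- Otherwise, use (11).

Each case gives a bound of order $d+Z$ with at most $N$ probes, including the pilot probes. ∎

## B Lower Bounds

Put $m=1+\log\kappa_0$. Assumption 1 gives $m\le S/2$ and $S\ge4$.

### B.1 A hypercube in an arbitrary subspace

The following variant of Assouad's argument does not require the hypercube of parameters to be aligned with the candidates.

**Lemma 3.** Let $\|\theta_0\|\le3S/4$, and suppose $z_0=\max_{a\in\mathcal A}a^\top\theta_0$ equals $m$ or $-m$. Let $\mathcal F$ be the set of maximizers. Let $f_1,\dots,f_n$ be an orthonormal basis of a subspace $E$, and put $\bar v=n^{-1/2}\sum_iv_if_i$ for uniform $v\in\{\pm1\}^n$. Assume that
$$
\mathbb E\max_{a\in\mathcal F}a^\top\bar v\ge1/8. \tag{12}
$$
Then every $\theta$ with $\|\theta-\theta_0\|\le1$ lies in $\Theta(\mathcal A)$. Suppose a learner satisfies, for all such $\theta$,
$$
\mathbb E_\theta\sum_{t\le T}\dot\mu(A_t^\top\theta_0)\,\|\Pi_EA_t\|^2\le\mathcal I.
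$$
Then its expected simple regret is at least $(c/\kappa_0)\min\{1,n/\sqrt{\mathcal I}\}$ for one of them.

*Proof.* Such a $\theta$ has norm at most $S$, and its optimal logit lies in $[z_0-1,z_0+1]$. On this interval, $1/(4e^2\kappa_0)\le\dot\mu\le1/\kappa_0$. This proves the first claim. Now let
$$
\varepsilon=\min\Big\{1,\frac n{48\sqrt{\mathcal I}}\Big\},\qquad\theta_v=\theta_0+\varepsilon\bar v.
$$
Let $H$ be the transcript, including $\hat a$, and let $P_v$ be its law under $\theta_v$.

**Step 1: Neighbouring laws are close.** The KL divergence between Bernoulli laws with logits $z,z'$ is a Bregman divergence of $\log(1+e^z)$. It is thus at most $(z-z')^2/2$ times the maximum of $\dot\mu$ between $z$ and $z'$. Let $v^{(i)}$ be $v$ with coordinate $i$ flipped. The chain rule and (1) give
$$
\sum_{i=1}^n\mathrm{KL}(P_v,P_{v^{(i)}})\le\frac{2e\varepsilon^2}{n}\,\mathbb E_{\theta_v}\sum_t\dot\mu(A_t^\top\theta_0)\sum_i(A_t^\top f_i)^2\le\frac{2e\varepsilon^2\mathcal I}{n}.
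$$

**Step 2: The recommendation barely correlates with $\bar v$.** Fix the other coordinates $v_{-i}$, and let $p_\pm$ be the densities of $H$ when $v_i=\pm1$. The conditional second moment of $\mathbb E[v_i\mid H,v_{-i}]$ is
$$
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2,
$$
which is at most the KL divergence in either direction. Jensen's inequality and Step 1 give $\mathbb E\|\mathbb E[\bar v\mid H]\|^2\le2e\varepsilon^2\mathcal I/n^2$. Since $\|\hat a\|\le1$,
$$
\mathbb E\,\hat a^\top\bar v\le3\varepsilon\sqrt{\mathcal I}/n\le1/16.
$$

**Step 3: Regret.** Under $\theta_v$, the optimal logit is at least $z'=z_0+\varepsilon\max_{a\in\mathcal F}a^\top\bar v$. The logit of $\hat a$ is at most $z''=z_0+\varepsilon\hat a^\top\bar v$. Both numbers lie in $[z_0-1,z_0+1]$, and regret is nonnegative. Hence
$$
\mathfrak R(\hat a,\theta_v)\ge(\mu(z')-\mu(z''))_+\ge\frac{z'-z''}{4e^2\kappa_0}.
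$$
By (12) and Step 2, the right side has expectation at least $\varepsilon/(64e^2\kappa_0)$. ∎

### B.2 Proof of Theorem 1

For $\|\theta_0\|=3S/4$, define the shifted disc
$$
\mathcal C(\theta_0)=\Big\{\frac{m\,\theta_0}{\|\theta_0\|^2}+\frac x2\ :\ x\perp\theta_0,\ \|x\|\le1\Big\}\subseteq\mathbb B_d(1).
$$
All its points have logit $m$ under $\theta_0$. Condition (12) holds for every nonzero subspace $E\perp\theta_0$, because the maximum there equals $1/2$.

Define the *score* of such a pair $(\theta_0,E)$ to be $\dim E/\sigma$, where
$$
\sigma=\max\Big\{\frac1K,\ \max_{p\in\mathcal P}\sqrt{\dot\mu(p^\top\theta_0)}\,\|\Pi_Ep\|\Big\}.
$$
For $\mathcal A=\mathcal C(\theta_0)$, Lemma 3 applies to every learner with $\mathcal I=T\sigma^2$. It therefore suffices to find pairs with scores of order $d$, $(d-N)_+K$ and $F/\Lambda$.

**Step 1: Too few probes.** If $N<d$, choose $E$ of dimension $d-N$ orthogonal to $\mathcal P$, and then choose $\theta_0\perp E$. The score is
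$$
(d-N)K. \tag{13}
$$

**Step 2: A random centre.** Let $\theta_0$ be uniform on the sphere of radius $3S/4$, and put $\omega_p=\sqrt{\dot\mu(p^\top\theta_0)}\,\|p\|$. For $p\ne0$, Fact 5 bounds the density of $p^\top\theta_0$ by $4\sqrt{d/(2\pi)}/(3S\|p\|)$. By (1), $\mathbb E\omega_p\le2\sqrt d/S$.

Fix $\theta_0$ with $\sum_p\omega_p\le2N\sqrt d/S$. At most $d/3$ probes have $\omega_p>6N/(S\sqrt d)$. Let $E$ be the orthogonal complement of these probes and $\theta_0$. Then $\dim E\ge d-1-d/3\ge d/3$. Since also $\omega_p\le1$ for every $p$, the score is at least
$$
c\,d\min\{K,\ 1+S\sqrt d/N\}. \tag{14}
$$

**Step 3: A centre that saturates the spare probes.** Put $J=|N-d|+1$. Let $k$ be an integer with $J\le k\le d/16$, and set
$$
L=\log(ed/k),\qquad s_0=16\sqrt k\,L/S.
$$
We claim that some pair has score at least
$$
\tfrac12\min\{kK,\ d/s_0\}\gtrsim\frac1\Lambda\min\Big\{kK,\frac{dS}{\sqrt k}\Big\}. \tag{15}
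$$
The second inequality holds because $L\le2\Lambda$.

Call a probe *long* if $\|p\|\ge s_0$. If fewer than $4k$ probes are long, choose $E$ of dimension $\lceil d/2\rceil$ orthogonal to them, and choose $\theta_0\perp E$. The score is at least $(d/2)\min\{K,1/s_0\}$, as required.

Otherwise, pick $4k$ long probes and a $4k$-dimensional subspace containing them. Let $u$ be uniform on its unit sphere. By Fact 5, each chosen probe satisfies
$$
|p^\top u|\ge\frac{\|p\|}{4\sqrt k}
$$
with probability at least $1/2$. Fix $u$ for which at least $2k$ of them do so, and set $\theta_0=3Su/4$.

For each such probe, let $y=S\|p\|/(8\sqrt k)$. Then $|p^\top\theta_0|\ge y\ge2L\ge2$. Since $ye^{-y/2}$ decreases on $[2,\infty)$,
$$
\sqrt{\dot\mu(p^\top\theta_0)}\,\|p\|\le\frac{8\sqrt k}{S}\,ye^{-y/2}\le s_0e^{-L}\le\frac{s_0k}{d}.
$$
There are at most $N-2k\le d-k-1$ other probes. Choose $E$ of dimension $k$ orthogonal to them and to $\theta_0$. The score is at least $\min\{kK,d/s_0\}$, which proves (15).

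**Step 4: Combining the bounds.** We have
$$
F\le d+(d-N)_+K+\min\{dK,W,Z\}.
$$
The first two terms are covered by (14) and (13). It remains to obtain a score of order $\min\{dK,W,Z\}/\Lambda$.

Suppose first that $J>d/32$. If $N<d$, then $d-N\ge J/2$, and (13) is of order $dK$. If $N\ge d$, then $N\le33J$. Hence $Z\lesssim Sd^{3/2}/N$, and (14) suffices.

Now suppose that $J\le d/32$. Let $k_*=(dS/K)^{2/3}$, so that $k_*K=dS/\sqrt{k_*}=W$.

- If $k_*\le J$ and $N<d$, then $W\le2(d-N)K$, and (13) suffices.
- If $k_*\le J$ and $N\ge d$, use (15) with $k=J$. Here $kK\ge W$ and $dS/\sqrt k\ge Z$.
- If $k_*>J$, use (15) with $k=\min\{\lceil k_*\rceil,\lfloor d/16\rfloor\}$. Here $kK\ge\min\{W,dK/32\}$ and $dS/\sqrt k\ge W/\sqrt2$. ∎

### B.3 Proof of Theorem 2

For the first set, fix any $\theta_0$ of norm $3S/4$ and let $\mathcal A_1=\mathcal C(\theta_0)$. Given $\mathcal P$ with $N<d-1$, take $E$ to be the orthogonal complement of $\mathcal P\cup\{\theta_0\}$. The score is at least $(d-1-N)K$, and Lemma 3 gives the bound.

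**Step 1: The second set.** Let $b=\lfloor(d-1)/4\rfloor\ge d/8$. We work in $\mathbb R\times(\mathbb R^3\times\mathbb R)^b$, padding with zeros if needed. With $\mathbb S^2$ the unit sphere in $\mathbb R^3$, define
$$
\mathcal A_2=\Big\{\Big(\frac56,\ \frac{t_1(u_1,1)}{\sqrt{8b}},\ \dots,\ \frac{t_b(u_b,1)}{\sqrt{8b}}\Big)\ :\ t_i\in\{0,1\},\ u_i\in\mathbb S^2\Big\}.
$$
Its points have squared norm at most $25/36+1/4<1$.

Let $r_0=S/(8\sqrt b)$. Draw $w_i$ uniformly from $\mathbb S^2$ and $r_i$ uniformly from $[r_0,2r_0]$, all independently. Set
$$
\theta_0=\Big(-\frac{6m}5,\ r_1(w_1,-1),\ \dots,\ r_b(w_b,-1)\Big).
$$
Then $\|\theta_0\|^2\le(9/25+1/8)S^2\le(3S/4)^2$. The logit of a candidate is
$$
-m+\frac1{\sqrt{8b}}\sum_it_ir_i(u_i^\top w_i-1)\le-m,
$$
with equality when $u_i=w_i$ for all $i$. In particular, $\dot\mu(a^\top\theta_0)\le1/K^2$ for every candidate $a$.

**Step 2: Every probe is weak on average.** For a unit vector $(q,s)\in\mathbb R^3\times\mathbb R$, we claim that $r_i(q^\top w_i-s)$ has density at most $2/r_0$.

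If $\|q\|\ge1/3$, condition on $r_i$. By Fact 5, the variable is then uniform on an interval of length at least $2r_0/3$. If $\|q\|<1/3$, then $|q^\top w_i-s|\ge1/2$. Conditioning on $w_i$ makes the variable uniform on an interval of length at least $r_0/2$. This proves the claim.

For a probe $p$, let $p'$ be its part in the $b$ blocks, and put $\omega_p=\sqrt{\dot\mu(p^\top\theta_0)}\,\|p'\|$. If $p'\ne0$, Fact 6 bounds the density of $p^\top\theta_0$ by $2\sqrt2/(r_0\|p'\|)$. By (1),
$$
\mathbb E\omega_p\le2\sqrt2\,\pi/r_0\le72\sqrt b/S.
$$
Fix $\theta_0$ with $\sum_p\omega_p\le72N\sqrt b/S$. At most $b/2$ probes have $\omega_p>144N/(S\sqrt b)$.

**Step 3: The hidden subspace.** Let $\varphi_i$ be the unit vector $(w_i,1)/\sqrt2$ in block $i$. Let $E$ consist of the vectors in the span of the $\varphi_i$ that are orthogonal to the exceptional probes of Step 2. Then $n=\dim E\ge b/2$.

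The set $\mathcal F$ of optimal candidates contains $\frac56e_1+\frac1{2\sqrt b}\sum_it_i\varphi_i$ for every $t\in\{0,1\}^b$. Also $\sum_i\|\Pi_E\varphi_i\|\ge\sum_i\|\Pi_E\varphi_i\|^2=n$. By the symmetry of $\bar v$ and Khintchine's inequality (Fact 6),
$$
\mathbb E\max_{a\in\mathcal F}a^\top\bar v\ge\frac1{4\sqrt b}\sum_i\mathbb E|\varphi_i^\top\bar v|\ge\frac{1}{4\sqrt{2bn}}\sum_i\|\Pi_E\varphi_i\|\ge\frac18.
$$
Thus (12) holds. Since $\|\Pi_Ep\|\le\|p'\|$, Lemma 3 applies with $\mathcal I=T\sigma^2$, where
$$
\sigma=\max\Big\{\frac1K,\ \min\Big\{1,\frac{144N}{S\sqrt b}\Big\}\Big\}.
$$
Finally, $n/\sigma\gtrsim F_2$. ∎

## C Proofs of the Corollaries

For both lower bounds, fix $\theta_0$ of norm $3S/4$. Let $\mathcal C=\mathcal C(\theta_0)$ and $E=\theta_0^\perp$, so that $n=d-1$.

**Proof of Corollary 1.** Take $\mathcal A=\mathcal C$. If $\|\theta-\theta_0\|\le1$, then $1-\mu(z_*)\le1/\kappa_0$. Also, every $x\in\mathbb B_d(1)$ satisfies
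$$
\dot\mu(x^\top\theta_0)\le e\,\dot\mu(x^\top\theta)\le e\,(1-\mu(x^\top\theta)).
$$
Summing over rounds shows that Lemma 3 applies with $\mathcal I=e(R+T/\kappa_0)$. This gives the lower bound.

For the converse, $N\ge3d+S\sqrt d$ implies $F\lesssim d$. Run Algorithm 1 with horizon $R$, and play its recommendation in all remaining rounds. The simple regret is at most $Cd/(\kappa_0\sqrt R)$. The cumulative regret is at most
$$
R+\frac{CTd}{\kappa_0\sqrt R}\le R+Cd\sqrt R\le2R,
$$
once the constant in $T_0$ is large enough. ∎

**Proof of Corollary 2.** For $\mathcal A=\mathrm{conv}(\mathcal C\cup-\mathcal C)$, apply Lemma 3 with $\mathcal I=T$. For $\mathcal A=\mathrm{conv}(\mathcal C\cup\{0\})$, every action has the form $ta$ with $a\in\mathcal C$ and $t\in[0,1]$. It contributes at most $t^2e^{-tm}\le m^{-2}$ to the sum in Lemma 3, so we may take $\mathcal I=T/m^2$. These choices give the two lower bounds.

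For the upper bounds, use the spanner pilot of Appendix A.1. Let $\tilde a$ maximize $a^\top\tilde\theta$ over $\mathcal A$, with value $\tilde z_*$.

If $\mathcal A$ is symmetric and convex, it contains $\mathcal D=(\tilde{\mathcal A}-\tilde a)/2$, whose pilot logits lie in $[-1/2,0]$. Apply Lemma 1 with $G=\emptyset$ and $\nu=O(1)$. The first inequality in (5) then gives regret at most $Cd/(\kappa_*\sqrt T)$.

If $\mathcal A$ is convex and contains the origin, then $z_*\ge0$, so $3/2\le\tilde z_*\le1+\log\kappa_*$. The set $\mathcal A$ contains $\mathcal D=\tilde{\mathcal A}/\tilde z_*$, whose pilot logits lie in $[0,1]$. The same argument gives regret at most $Cd\log\kappa_*/(\kappa_*\sqrt T)$. Both bounds decrease in $\kappa_*\ge\kappa_0$. ∎

## D Technical Lemmas

**Fact 1** (Awerbuch and Kleinberg, 2008). Every compact subset of $\mathbb R^d$ contains a basis of its span in which all its points have coefficients in $[-1,1]$.

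**Fact 2** (Kiefer–Wolfowitz; Lattimore and Szepesvári, 2020, Theorem 21.1). If a compact set $\mathcal X$ spans $\mathbb R^r$, there is a distribution $\lambda$ on at most $r(r+1)/2$ of its points such that $x^\top(\sum_b\lambda_bbb^\top)^{-1}x\le r$ for all $x\in\mathcal X$.

**Fact 3** (Baraniuk et al., 2008, with the standard norm bound for Gaussian matrices). There are universal constants $c_0\in(0,1)$ and $C$ with the following property. For $1\le j\le n$, some $j\times n$ matrix $\Phi$ satisfies $\|\Phi\|\le C\sqrt n$, and $\|\Phi x\|\ge\frac12\sqrt j\,\|x\|$ whenever $x$ has at most $c_0j/\log(en/j)$ nonzero entries.

**Fact 4** (Blumer et al., 1989; Vershynin, 2018, Section 8.3). Intersections of seven halfspaces in $\mathbb R^{2d}$ have VC dimension $O(d)$. Consequently, for $M$ i.i.d. points, the expected largest gap between the empirical and true probabilities of such a set is at most $C\sqrt{d/M}$.

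**Fact 5.** For $D\ge3$, a coordinate of a uniform unit vector in $\mathbb R^D$ has density
$$
\frac{\Gamma(D/2)}{\sqrt\pi\,\Gamma((D-1)/2)}\,(1-t^2)^{(D-3)/2}\le\sqrt{\frac D{2\pi}}\qquad\text{on }[-1,1].
$$
For $D=3$, this distribution is uniform.

**Fact 6.** Let $\alpha$ be a unit vector. If independent real variables $Y_i$ have densities at most $\beta$, then $\sum_i\alpha_iY_i$ has density at most $\sqrt2\,\beta$ (Rudelson and Vershynin, 2015, Theorem 1.2). For independent uniform signs $v_i$, we have $\mathbb E|\sum_i\alpha_iv_i|\ge1/\sqrt2$ (Szarek, 1976).
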